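# Faint Echoes: The Sharp Gap Below Exponential Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network can forget its initial state along every input sequence and still lack the echo state property. This work determines how fast the forgetting must be to rule that out. For $C^r$ state maps with compact convex state space and compact input space, the threshold is the rate $\exp(-ne^{-c\sqrt{\log n}})$ with $c=\sqrt{8\log r}$. Forgetting with a smaller $c$, without any uniformity in the input, forces uniform exponential forgetting, echo states, and fading memory. For every larger $c$, we construct a $C^r$ system on the square that forgets at this rate along all inputs and lacks the echo state property. For analytic state maps, such as tanh networks, the rate $\exp(-n^\gamma)$ with any $\gamma>1/4$ already forces exponential forgetting.

## 1 Introduction

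In reservoir computing, a recurrent neural network is started in an arbitrary state and driven by an input until that state no longer matters. The theory behind this procedure rests on state forgetting, the echo state property (ESP) [8], and fading memory [4]. These notions differ in their quantifiers, and the differences matter. Jaeger's report first listed state contraction along each input as equivalent to the ESP. Its erratum, credited to Strauss, records that this condition is too weak and adds uniformity in the input [8].

Building on [8, 10], Ortega and Rossmannek [12] arranged these notions in a single diagram of implications, which now has a continuous-time counterpart [1]. On compact spaces, the ESP is equivalent to their uniform state forgetting property. Jaeger's original condition, which they call state-uniform state forgetting, has no arrow leading to the ESP. Their diagram does not involve the speed of forgetting. We ask at which speed the missing arrow appears.

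Earlier results concern the two ends of the range of speeds. At the slow end, critically tuned networks can forget according to a power law [11]. At the fast end, exponential incremental stability passes to the linearized system [2], and negative Lyapunov exponents for all invariant measures give uniform contraction near an invariant set [14]. Between the two ends, a small image of the state space need not come with a small derivative, so no submultiplicativity argument applies directly. The closest precedent for our answer is the growth gap of Polterovich and Sodin [13] for iterates of an interval diffeomorphism, whose position also depends on the smoothness [5]. That gap concerns the growth of derivatives of a single invertible map.

In this work, we show that there is a gap below the exponential rate and locate it in every class $C^r$, $r\in\{2,3,\dots,\infty\}$. For example, a $C^2$ system that forgets at the rate $e^{-n/\log n}$ along every input has the ESP and forgets exponentially. In contrast, a $C^\infty$ system can forget faster than $e^{-n^{0.99}}$ along every input and fail to have the ESP.

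The lower bound uses Yomdin's idea of replacing blocks of iterates by Taylor polynomials [15], combined with Markov's inequality and an induction over growth rates. The matching example borrows the pinched fibers of [7, 9]. Since all inputs are allowed, it must also correct errors on a hierarchy of scales, in the spirit of [6]. Section 2 states the results and proves the lower bounds, and Section 3 contains the constructions.

## 2 The forgetting gap

### 2.1 Mathematical framework

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex with non-empty interior, let $\mathcal U$ be a compact Hausdorff space, and let $f\colon\mathcal X\times\mathcal U\to\mathcal X$ be continuous. Norms are Euclidean and logarithms are natural. Write $\sigma$ for the left shift on $\mathcal U^{\mathbb Z}$ and $T=\sigma^{-1}$. The inputs form a non-empty closed set $\underline{\mathcal U}\subseteq\mathcal U^{\mathbb Z}$ with $\sigma(\underline{\mathcal U})=\underline{\mathcal U}$. They are **unrestricted** if $\underline{\mathcal U}=\mathcal U^{\mathbb Z}$.

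We call $f$ of **class $C^r$** if the maps $f(\cdot,u)$ extend to a common neighborhood of $\mathcal X$, with derivatives up to order $r$ that are continuous in $(x,u)$. We call $f$ **analytic** if they extend holomorphically to a common complex neighborhood, continuously in $(x,u)$. The letter $D$ denotes differentiation in the state.

### 2.2 Rates of forgetting

Following [12], put $\psi_0(x,\underline u)=x$ and $\psi_n(x,\underline u)=f(\psi_{n-1}(x,\underline u),u_n)$. Define
$$
\Delta_n(\underline u)=\operatorname{diam}\psi_n(\mathcal X,\underline u),\qquad \Delta_n=\sup_{\underline u\in\underline{\mathcal U}}\Delta_n(\underline u).
$$
The system has the **state-uniform state forgetting property (SFP)** if $\Delta_n(\underline u)\to0$ for every input, and the **uniform SFP** if $\Delta_n\to0$. The **shifted** version uses $\Delta_n(T^n\underline u)$. The **ESP** holds if every input has exactly one solution $(x_t)_{t\le0}$ of $x_t=f(x_{t-1},u_t)$ in $\mathcal X$. The **fading memory property (FMP)** requires this solution to depend continuously on the input in the product topologies.

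**Definition 1.** The system has the **exponential SFP** if there are $C,\kappa>0$ such that $|\psi_n(x,\underline u)-\psi_n(x',\underline u)|\le Ce^{-\kappa n}|x-x'|$ for all $n,x,x',\underline u$.

Under the uniform SFP, the nested sets $\psi_n(\mathcal X,T^n\underline u)$ shrink to a point uniformly in $\underline u$, which gives the ESP and the FMP. Thus, the exponential SFP implies every property in the diagram of [12].

The relevant rates and constants are
$$
\delta_n(c)=\exp\!\big(-n\,e^{-c\sqrt{\log n}}\big),\qquad c_r=\sqrt{8\log r},\qquad c_\infty=\infty .
$$
For $c>0$, the sequence $\delta_n(c)$ decays more slowly than every exponential and faster than every $e^{-n^\gamma}$ with $\gamma<1$.

### 2.3 Main results

**Theorem 1.** *Each of the following conditions implies the exponential SFP.*

1. *The state map is of class $C^r$, $r\in\{2,3,\dots,\infty\}$, and for every $\underline u\in\underline{\mathcal U}$ there is $c\in(0,c_r)$ such that $\Delta_n(\underline u)\le\delta_n(c)$ for all large $n$.*
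2. *The state map is analytic, and for every $\underline u\in\underline{\mathcal U}$ there is $\gamma>1/4$ such that $\Delta_n(\underline u)\le e^{-n^\gamma}$ for all large $n$.*

*The meaning of "large" may depend on $\underline u$. The same holds with $\Delta_n(T^n\underline u)$ in place of $\Delta_n(\underline u)$.*

The first part is sharp, already in dimension two and for unrestricted inputs.

**Theorem 2.** *Either let $r\ge2$ be an integer and $\delta_n=\delta_n(c)$ with $c>c_r$, or let $r=\infty$ and $\delta_n=\delta_n(h_n)$ for any sequence $h_n\to\infty$. There is a map $f\colon[0,1]^2\times[0,1]^2\to[0,1]^2$, of class $C^r$ jointly in state and input, with the following properties.*

1. *For unrestricted inputs with values in $[0,1]\times\{0\}$, we have $\Delta_n\le\delta_n$ for all large $n$, but the exponential SFP fails.*
2. *For unrestricted inputs with values in $[0,1]^2$, every input satisfies $\Delta_n(\underline u)\le\delta_n$ for all large $n$, but the ESP fails.*

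**Remark 1.** For $c>0$, the definitions give
$$
\text{exponential SFP}\ \Longrightarrow\ \text{uniform SFP at rate }\delta_n(c)\ \Longrightarrow\ \text{state-uniform SFP at rate }\delta_n(c).
$$
For $C^r$ systems, both arrows reverse if $c<c_r$, and neither reverses if $c>c_r$.

For analytic maps, we can only bound the critical exponent from both sides.

**Proposition 1.** *There is a polynomial state map on an interval, together with a compact shift-invariant set of inputs, that lacks the exponential SFP and satisfies $\Delta_n\le e^{-n^\gamma}$ for every $\gamma<3-2\sqrt2\approx0.17$ and all large $n$.*

### 2.4 Technical details

We prove Theorem 1. After rescaling, $\mathcal X$ has diameter at most $1$ and contains a ball of radius $\varrho>0$. Put
$$
M_n=\sup_{x,\underline u}\|D\psi_n(x,\underline u)\|,\qquad \overline M_n=\max_{0\le k\le n}M_k\ge1 .
$$
By convexity, $M_n$ is the best common Lipschitz constant of the maps $\psi_n(\cdot,\underline u)$. Since $M_{n+k}\le M_nM_k$, the exponential SFP holds if and only if $M_n<1$ for some $n$.

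We will cut time into blocks of length $b$, on which we need bounds of the form
$$
\|D^i\psi_n(x,\underline u)\|\le i!\,B^i\qquad(1\le i\le q,\ n\le b,\ x\in\mathcal X,\ \underline u\in\underline{\mathcal U}).\tag{1}
$$

**Lemma 1.** *If $f$ is of class $C^r$ with $r<\infty$, then (1) holds with $q=r$ and $B=e^{Cb}$. If $f$ is analytic, then (1) holds for all $q$ with $B=Cb\overline M_b^{\,2}$. In both cases, $C\ge1$ is independent of $b$.*

*Proof.* The first claim follows from the chain rule by induction on $i$.

For the second, take $C_0\ge1$ such that the first-order Taylor remainder of $f(\cdot,u)$ at any $x\in\mathcal X$ is at most $C_0|e|^2$ for complex $|e|\le1/C_0$. Let $\eta=(4C_0b\overline M_b^{\,2})^{-1}$, let $|e_0|\le\eta$, and put $e_n=\psi_n(x+e_0,\underline u)-\psi_n(x,\underline u)$. Propagating the remainders along the real orbit of $x$ gives, by induction on $n\le b$, that $e_n$ is defined and
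$$
|e_n|\le\overline M_b\eta+b\overline M_bC_0(2\overline M_b\eta)^2=2\overline M_b\eta\le1/C_0 .
$$
Cauchy's estimate on polydiscs of radius $\eta/i$ yields $\|D^i\psi_n\|\le(i/\eta)^i\le i!\,(3/\eta)^i$. ∎

The next lemma converts a small image into a small derivative. It uses Markov's inequality [3]: a real polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le2k^2\max_{[0,1]}|P|$. Applying linear functionals extends this to vector-valued polynomials.

**Lemma 2.** *Let $N,b\ge1$ and $q\ge2$ be integers, let $A,B\ge1$, $\lambda\ge0$, $Y>0$, and $h\in(0,1]$, and put $\varepsilon=2(q+1)NA(BY)^q$. Suppose that $f$ is of class $C^q$, that (1) holds, that*
$$
M_n\le Ae^{q\lambda n},\qquad \min\{hM_n,\Delta_n\}\le Ye^{-\lambda(N-n)}\qquad(0\le n\le N),\tag{2}
$$
*and that*
$$
4BY\le1,\qquad\varepsilon\le Y,\qquad16NAB^2\varepsilon\le1.\tag{3}
$$
*Then $\varrho hM_N\le2(q-1)^{2\lceil N/b\rceil}(\Delta_N+\varepsilon)$.*

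*Proof.* Fix $\underline u$ and $x,x'\in\mathcal X$. Let $J=\lceil N/b\rceil$ and $n_j=\min\{jb,N\}$ for $0\le j\le J$. For $t\in[0,1]$, put
$$
\xi_j(t)=\psi_{n_j}\big(x+th(x'-x),\underline u\big),\qquad Y_j=Ye^{-\lambda(N-n_j)}.
$$
By (2), $|\xi_j(t)-\xi_j(0)|\le Y_j$. Let $F_j$ be the evolution from time $n_{j-1}$ to time $n_j$, and let $\tilde F_j$ be its Taylor polynomial of degree $q-1$ at $\xi_{j-1}(0)$. Define polynomials $P_0=\xi_0$ and $P_j=\tilde F_j\circ P_{j-1}$. Then $P_J$ has degree at most $(q-1)^J$ and has the same value and derivative at $0$ as $\xi_J$.

At $y=\xi_{j-1}(t)$, Taylor's theorem gives
$$
|\tilde F_j(y)-F_j(y)|\le(BY_j)^q,\qquad\|D\tilde F_j(y)-DF_j(y)\|\le qB^qY_j^{q-1}.
$$
Within distance $2Y$ of $\xi_{j-1}(0)$, we have $\|D^2\tilde F_j\|\le\sum_{i\ge2}i(i-1)B^i(2Y)^{i-2}\le16B^2$. Hence, for $|e|\le Y_j$,
$$
|\tilde F_j(y+e)-F_j(y)-DF_j(y)e|\le(q+1)(BY_j)^q+8B^2|e|^2.\tag{4}
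$$

We claim that $e_j=P_j(t)-\xi_j(t)$ satisfies $|e_j|\le\varepsilon(Y_j/Y)^q$. We have $e_0=0$. Suppose the claim holds for all indices below $j$. For $1\le i\le j$, we then have $|e_{i-1}|\le Y_i$, and (3) and (4) give
$$
e_i=DF_i(\xi_{i-1}(t))e_{i-1}+E_i,\qquad |E_i|\le\frac{\varepsilon}{NA}\,(Y_i/Y)^q .
$$
The error $E_i$ is carried to time $n_j$ by a derivative along a true orbit. Its norm is at most $M_{n_j-n_i}\le A(Y_j/Y_i)^q$. Summing at most $N$ terms proves the claim.

Thus, $|P_J(t)-P_J(0)|\le\Delta_N+\varepsilon$ on $[0,1]$, and Markov's inequality gives
$$
h\,|D\psi_N(x,\underline u)(x'-x)|\le2(q-1)^{2J}(\Delta_N+\varepsilon).
$$
One of two suitable antipodal points of the ball in $\mathcal X$, taken as $x'$, makes the left side at least $\varrho h\|D\psi_N(x,\underline u)\|$. ∎

**Lemma 3.** *If $f$ is of class $C^2$ and $N\overline M_N^{\,3}\Delta_N\to0$, then the exponential SFP holds.*

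*Proof.* Apply Lemma 2 with $q=2$, $b=1$, $\lambda=0$, $A=\overline M_N$, $Y=\theta/(NA^2)$, and $h=Y/A$. Here, $B$ is a constant and $\varepsilon=6B^2\theta Y/A$, so (3) holds for all $N$ if $\theta>0$ is small. We obtain
$$
\varrho M_N\le2NA^3\Delta_N/\theta+12B^2\theta .
$$
Letting $N\to\infty$ and then $\theta\to0$ shows that $M_N\to0$. ∎

The next two lemmas prove Theorem 1 for rates that are uniform in the input.

**Lemma 4.** *Let $f$ be of class $C^r$, $2\le r<\infty$, and let $0<c<c_r$. If $\Delta_n\le\delta_n(c)$ for all large $n$, then the exponential SFP holds.*

*Proof.* For $\lambda>0$, put
$$
K(\lambda)=\log\sup_{n\ge0}M_ne^{-\lambda n}\in[0,\infty].
$$
Call $N\ge1$ a *record* for $\lambda$ if $M_ne^{-\lambda n}\le M_Ne^{-\lambda N}$ for $0\le n\le N$. The constants $C_i$ below do not depend on $\lambda$ or $N$.

Suppose $K(r\lambda)<\infty$, and let $N$ be a record for $\lambda$. In particular, $M_N\ge1$. We use Lemma 2 with
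$$
q=r,\quad b=\lceil\sqrt N\rceil,\quad A=e^{K(r\lambda)},\quad Y=A^{-1}e^{-C_1\sqrt N},\quad h=Y/M_N .
$$
Condition (2) holds by the definitions of $K$ and of a record. By Lemma 1, the numbers $B$, $N$, and $\Lambda=(r-1)^{2\lceil N/b\rceil}$ are all $e^{O(\sqrt N)}$. Moreover,
$$
\varepsilon/Y\le2(r+1)NB^re^{-C_1\sqrt N},\qquad AY=e^{-C_1\sqrt N}.
$$
So a large $C_1$ ensures both (3) and $4\Lambda\varepsilon\le\varrho Y$. Lemma 2 then gives $\Delta_N\ge\varrho Y/(4\Lambda)$, whence
$$
\log(1/\Delta_N)\le K(r\lambda)+C_2\sqrt N .
$$
Write $a=\log(1+K(r\lambda))$. Unless $N$ is below a fixed bound, the assumed rate now gives $Ne^{-c\sqrt{\log N}}\le2e^a$. This implies $\sqrt{\log N}\le\sqrt a+c+1$. In all cases, therefore,
$$
N\le C_3e^{a+c\sqrt a}.\tag{5}
$$
In particular, there are finitely many records. The supremum defining $K(\lambda)$ is attained at $N=0$ or at a record $N$, and so
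$$
K(\lambda)=\log M_N-\lambda N\le K(r\lambda)+(r-1)\lambda N.\tag{6}
$$

Choose $\lambda_0>0$ with $K(\lambda_0)=0$, and put $a_j=\log(1+K(\lambda_0r^{-j}))$. By (5) and (6), all $a_j$ are finite and
$$
a_{j+1}\le a_j+\log\big(1+C_4r^{-j}e^{c\sqrt{a_j}}\big)\le a_j+(c\sqrt{a_j}-j\log r)^++C_5.\tag{7}
$$
The increments of $\sqrt{a_j}$ are thus bounded above, so $\tau=\limsup_j\sqrt{a_j}/j$ is finite. Summing (7) gives $2\tau^2\le(c\tau-\log r)^+$. Since $c^2<8\log r$, the polynomial $2\tau^2-c\tau+\log r$ is positive on $\mathbb R$. Hence, $\tau=0$.

It follows that $\sum_jr^{-j}e^{c\sqrt{a_j}}<\infty$, and the first inequality in (7) shows that $(a_j)$ is bounded. Letting $\lambda\to0$, we conclude that $(M_n)$ is bounded, and Lemma 3 applies. ∎

**Lemma 5.** *Let $f$ be analytic and $\gamma>1/4$. If $\Delta_n\le e^{-n^\gamma}$ for all large $n$, then the exponential SFP holds.*

*Proof.* Let $\beta\in[0,1]$ be the infimum of all $\beta'>0$ with $\log\overline M_n=O(n^{\beta'})$. If $\beta<\gamma$, then Lemma 3 applies. Suppose $\beta\ge\gamma$, and fix $0<\alpha<\gamma/\beta$. For large $N$, we use Lemma 2 with
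$$
q=N,\quad b=\lceil N^\alpha\rceil,\quad\lambda=0,\quad A=\overline M_N,\quad Y=e^{-(N/2)^\gamma},\quad h=Y/\overline M_{\lfloor N/2\rfloor}.
$$
Condition (2) holds because $hM_n\le Y$ for $n\le N/2$ and $\Delta_n\le Y$ for $n>N/2$. Lemma 1 gives $\log B=o(N^\gamma)$, so $BY\le e^{-N^\gamma/4}$. Since $A=e^{O(N)}$, we get $\varepsilon\le\exp(O(N)-N^{1+\gamma}/4)$, and (3) follows.

The conclusion of Lemma 2 gives $\varrho M_N\le4N^{2\lceil N/b\rceil}\overline M_{\lfloor N/2\rfloor}$. Thus,
$$
\log\overline M_N\le\log\overline M_{\lfloor N/2\rfloor}+O(N^{1-\alpha}\log N).
$$
Iterating yields $\beta\le1-\alpha$. Letting $\alpha\to\gamma/\beta$, we find $\gamma\le\beta(1-\beta)\le1/4$, a contradiction. ∎

It remains to remove the uniformity in the input.

*Proof of Theorem 1.* Call a non-empty closed shift-invariant set $V\subseteq\underline{\mathcal U}$ *bad* if the system with inputs in $V$ lacks the exponential SFP. Equivalently, for every $n$, the set $V$ meets the compact set $\{\underline u:\max_x\|D\psi_n(x,\underline u)\|\ge1\}$. The intersection of a chain of bad sets is therefore bad. Suppose $\underline{\mathcal U}$ is bad. By Zorn's lemma, it contains a minimal bad set $V$.

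We may take $c$ and $\gamma$ rational, and each $\Delta_n(\cdot)$ is continuous. Baire's theorem then gives a non-empty relatively open set $O\subseteq V$, one rate $(\delta_n)$ of the assumed form, and one $n_0$ such that the assumed bound holds for all $\underline u\in O$ and $n\ge n_0$.

The inputs in $V$ whose shift orbits avoid $O$ form a proper closed invariant subset. By minimality, there is $l\ge1$ such that $\max_x\|D\psi_l(x,\underline u)\|<1/2$ on this subset. By compactness, there is $s$ such that the same inequality holds for every $\underline u\in V$ with $\sigma^t\underline u\notin O$ for $|t|\le s$. Cutting time into blocks of length $l$, we find $C\ge1$ and $\kappa>0$ such that, for all $\underline u\in V$,
$$
\max_x\|D\psi_n(x,\underline u)\|\le Ce^{-\kappa n}\quad\text{whenever }\sigma^t\underline u\notin O\text{ for }0<t<n.\tag{8}
$$

Choose $\theta\in(0,1/2)$ with $\theta\log\overline M_1<\kappa(1-\theta)$. Let $\underline u\in V$, and let $n$ be large. If $\sigma^t\underline u\in O$ for some $0\le t\le(1-\theta)n$, then $\Delta_n(\underline u)\le\Delta_{n-t}(\sigma^t\underline u)\le\delta_{n-t}$. Otherwise, (8) and the choice of $\theta$ make $\Delta_n(\underline u)$ exponentially small.

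Under the shifted hypothesis, take instead the last $t\in[n/2,n]$ with $\sigma^t\underline u\in O$. Then $\Delta_t(\underline u)\le\delta_t$, and (8) gives $\Delta_n(\underline u)\le C\delta_t$. If there is no such $t$, then (8), applied to the second half of the time interval, makes $\Delta_n(\underline u)$ exponentially small.

In both settings, there is $\kappa'>0$ such that
$$
\sup_{\underline u\in V}\Delta_n(\underline u)=O\Big(e^{-\kappa'n}+\max_{\theta n\le k\le n}\delta_k\Big).
$$
After slightly increasing $c$, or decreasing $\gamma$ to a number in $(1/4,1)$, this is the hypothesis of Lemma 4 or Lemma 5 on $V$. If $r=\infty$, we use Lemma 4 with a sufficiently large finite order. Hence, $V$ is not bad, a contradiction. ∎

### 2.5 The significance of the gap

Consider an echo state network $f(x,u)=\tanh(Wx+W_{\rm in}u+b)$ on $[-1,1]^d$ with inputs in a compact set. It is analytic, so Theorem 1 gives a dichotomy that holds for all sizes and weights. Either the network has the exponential SFP, or there is a single input such that, for every $\gamma>1/4$,
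$$
\Delta_n(\underline u)>e^{-n^\gamma}\quad\text{for infinitely many }n.
$$
In terms of the washout period, suppose that for every input the influence of the initial state stays below $\epsilon$ after $O(\log^3(1/\epsilon))$ steps, with an input-dependent constant. Then $O(\log(1/\epsilon))$ steps suffice, with one constant for all inputs. In particular, no choice of weights produces a worst-case forgetting curve $\Delta_n$ comparable to $e^{-\sqrt n}$.

## 3 Reaching the threshold

We first prove Theorem 2. The input is expected to follow a clock with periods $p_1\mid p_2\mid\cdots$. One state coordinate stores the previous input in order to check the clock. The other is amplified at most times, and it is clipped and damped at multiples of the periods. Amplification and damping balance in the derivative, while the clipping makes the image small. A departure from the clock pushes all states into a clipped region, which erases the initial state.

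### 3.1 Scales and a clock

For finite $r$, choose $\rho>r$ with $\sqrt{8\log\rho}<c$, put $\rho_k=\rho$ for all $k\ge1$, and choose $\kappa\in(0,1]$ with $(r-1)(1+\kappa)<\rho-1$. For $r=\infty$, put $\kappa=1$ and choose a non-decreasing sequence $\rho_k\to\infty$ with $2\le\rho_k\le k+1$ and $\log\rho_{k+1}=o(\inf_{n\ge4^k}h_n)$.

Starting from $Q_0=p_0=G_0=1$ and $H_0=0$, define
$$
Q_k=\rho_1\cdots\rho_k,\quad p_k=\lceil4Q_k\rceil p_{k-1},\quad G_k=\frac{p_k}{Q_k},\quad\ell_k=(\rho_k-1)G_k,\quad H_k=\sum_{j=1}^k\ell_j .
$$
We have $G_k\ge4p_{k-1}=4Q_{k-1}G_{k-1}$. Consequently,
$$
G_k\ge4^k,\quad\sum_{j=1}^kG_j\le2G_k,\quad H_{k-1}\le\frac{G_k}2,\quad\log p_k=O(k^3),\quad\sum_{j=1}^k\frac{\ell_j}{p_j}=1-\frac1{Q_k}.\tag{9}
$$
The clipping levels are $s_k=\exp\big(-1-(1+\kappa)\sum_{j=1}^kG_j\big)$ for $k\ge0$. Put $\nu_{-1}=\nu_0=1$ and $\nu_k=s_{k-1}/2$ for $k\ge1$. Then $\nu_k$ decreases to $0$, and (9) gives
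$$
\nu_ke^{-H_{k-1}}\ge s_k\qquad(k\ge1).\tag{10}
$$

Next, we define closed intervals $I_k(i)$, indexed by $i$ modulo $p_k$, starting from $I_0(0)=[0,1]$. Divide each $I_{k-1}(j)$ into $2p_k/p_{k-1}+1$ equal pieces. Label the second, fourth, and further even-numbered pieces by the residues $i$ modulo $p_k$ with $i\equiv j$ modulo $p_{k-1}$. All pieces have length at least $p_k^{-2}$.

Choose smooth functions $\phi_{k,i}\colon\mathbb R\to[0,1]$ that equal $1$ on $I_k(i)$, are supported in $I_{k-1}(i)$, have disjoint supports for fixed $k$, and have $j$-th derivatives of size $O(p_k^{2j})$ for each fixed $j$. For $t\in\mathbb Z$, let $\omega_t$ be the unique point of $\bigcap_kI_k(t)$. The sequence $(\omega_t)$ is the exact clock.

### 3.2 The state map

For $u\ne\omega_0$, define the gain $a$ and the clipping level $s$ by the locally finite sums
$$
\log a(u)=1-\sum_{k\ge1}\ell_k\phi_{k,0}(u),\qquad\log s(u)=-1-(1+\kappa)\sum_{k\ge1}G_k\phi_{k,0}(u).
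$$
Take a smooth odd function $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,1/2]$ and constant on $[1,\infty)$. Put
$$
g(y,u)=a(u)s(u)\,\chi\big(y/s(u)\big),
$$
and set $a=s=g=0$ at $u=\omega_0$. On $y\ge0$, the function $g(\cdot,u)$ is non-decreasing and $a(u)$-Lipschitz. It is constant for $y\ge s(u)$, and
$$
a(u)\min\{y,s(u)/2\}\le g(y,u)\le a(u)s(u)\le1.
$$

Departures from the clock are measured by
$$
m(v,u)=\sum_{k\ge1}\nu_{k-2}\Big(1-\sum_{i\bmod p_{k+1}}\phi_{k+1,i-1}(v)\,\phi_{k+1,i}(u)\Big).
$$
Every term is non-negative, and $m(\omega_{t-1},\omega_t)=0$. Finally, let $\zeta(w)=\exp(-e^{2/w})$ for $w>0$ and $\zeta(w)=0$ for $w\le0$. The state map is
$$
f\big((v,z),(u,w)\big)=\Big(u,\ g\big(e^wz+m(v,u)+\zeta(w),\,u\big)\Big).
$$

**Lemma 6.** *The map $f$ is of class $C^r$ on $\mathbb R^4$.*

*Proof.* By (9), $\nu_{k-2}$ decays faster than every negative power of $p_{k+1}$. Hence, $m$ is smooth, as is $\zeta$. The function $g$ is smooth off the line $u=\omega_0$. It suffices to show that its partial derivatives of each finite order $0\le i\le r$ tend to zero as $u\to\omega_0$, uniformly in $y$.

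Let $u\in I_k(0)\setminus I_{k+1}(0)$. Near $u$, only the terms with index at most $k+1$ contribute to $\log a$ and $\log s$. Their derivatives of fixed order are therefore bounded by a power of $p_{k+1}$. Since $\chi$ is bounded and $\chi'$ has compact support, the partial derivatives of $g$ of order $i$ are $O(p_{k+1}^C\,a\,s^{1-i})$, with $C$ depending on $i$. Now,
$$
\log(a\,s^{1-i})=i-\sum_{j\ge1}\big[\rho_j-1-(i-1)(1+\kappa)\big]G_j\phi_{j,0}(u).
$$
The bracket exceeds some $\eta>0$ for all large $j$, and $\phi_{k,0}(u)=1$. The derivatives are thus $O(p_{k+1}^Ce^{-\eta G_k})$, which tends to zero by (9). ∎

### 3.3 Forgetting along every input

Fix an input $\underline u=((u_t,w_t))_t$. From time $1$ on, the first state coordinate equals $u_t$. For $t\ge2$, the second follows the monotone recursion
$$
y_t=e^{w_t}z_{t-1}+m(u_{t-1},u_t)+\zeta(w_t),\qquad z_t=g(y_t,u_t).
$$
Let $y_t^-$ be the values obtained from $z_1=0$. They bound $y_t$ from below for every initial state. Call $t\ge2$ a **reset** if $y_t^-\ge s(u_t)$. In that case, $\Delta_n(\underline u)=0$ for all $n\ge t$.

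For $k\ge1$, call $t\ge2$ **$k$-regular with phase $i$** if $u_{t-1}\in I_k(i-1)$ and $u_t\in I_k(i)$. Consecutive $k$-regular times have consecutive phases modulo $p_k$. We record three facts.

- **(a)** If $t$ is not $k$-regular, then $y_t^-\ge\nu_{k-2}$, by the $k$-th term of $m$.
- **(b)** At a $k$-regular time with phase $0$, we have $a(u_t)\le e^{1-H_k}$ and $s(u_t)\le s_k$.
- **(c)** On an interval of $k$-regular times with non-zero phases, we have $s(u_t)\ge2\nu_k$ and $e^{-H_{k-1}}\le\prod_ta(u_t)\le e^{G_k+H_k}$.

To verify (c), note that $\phi_{j,0}(u_t)=0$ for $j\ge k$. For $j<k$, this value is $1$ if $p_j$ divides the phase and $0$ otherwise. If the interval has length $n<p_k$, then the number of phases divisible by $p_j$ differs from $n/p_j$ by at most $1$. By (9), $\sum_t\log a(u_t)$ differs from $n/Q_{k-1}$ by at most $H_{k-1}$. Finally, $0\le n/Q_{k-1}\le G_k+\ell_k$.

**Lemma 7.** *If $k\ge0$, $t\ge2$, and $y_t^-\ge\nu_k$, then there is a reset in $[t,\,t+p_1+\dots+p_k]$.*

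*Proof.* We use induction on $k$. For $k=0$, the time $t$ is a reset because $s\le1$.

Let $k\ge1$. If some $t'\in[t,t+p_k)$ is not $k$-regular, then $y^-_{t'}\ge\nu_{k-1}$ by (a), and the induction hypothesis applies at $t'$. Otherwise, exactly one $t^*\in[t,t+p_k)$ has phase $0$. For $t\le j<t^*$, fact (c) gives $y^-_{j+1}\ge a(u_j)\min\{y_j^-,\nu_k\}$. Iterating and using (c), (10), and (b), we obtain
$$
y^-_{t^*}\ge\nu_k\min_{t\le i\le t^*}\prod_{j=i}^{t^*-1}a(u_j)\ge\nu_ke^{-H_{k-1}}\ge s_k\ge s(u_{t^*}).
$$
So $t^*$ is a reset. ∎

**Lemma 8.** *There is $n_0$ such that $\Delta_n(\underline u)\le\delta_n$ for all $n\ge n_0$ and all inputs with $w_t=0$ for $t\ge2$.*

*Proof.* Let $n$ be large, and choose $k$ with $2p_k\le n<2p_{k+1}$. We may assume there is no reset up to time $n$. Put $n'=n-2p_{k-2}$. By (a) and Lemma 7, every time in $[2,n']$ is $k$-regular. This interval contains at least $p_k$ times, so it has a last time $t^*$ with phase $0$.

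By (b), $\Delta_{t^*}(\underline u)\le e^{1-H_k}s_k$. The Lipschitz bound for $g$ and (c) give
$$
\Delta_{n'}(\underline u)\le e^{1+G_k}s_k\le e^{-\kappa G_k}.
$$
Each remaining step expands by a factor of at most $e$. There are $2p_{k-2}=o(G_k)$ such steps, since $G_k\ge4p_{k-1}$. Using $n<2p_{k+1}\le10Q_kQ_{k+1}G_k$, we find
$$
\Delta_n(\underline u)\le e^{-\kappa G_k/2}\le\exp\Big(-\frac{\kappa n}{20\,Q_kQ_{k+1}}\Big).
$$
Moreover, $\log n\ge\sum_{j\le k}\log Q_j\ge\frac12k^2\log\rho_1$. For finite $r$, this yields
$$
\log(Q_kQ_{k+1})=(2k+1)\log\rho\le\sqrt{8\log\rho}\,\sqrt{\log n}+\log\rho,
$$
and $\sqrt{8\log\rho}<c$. For $r=\infty$, it yields $\log(Q_kQ_{k+1})\le(2k+1)\log\rho_{k+1}=o(h_n\sqrt{\log n})$. The claim follows in both cases. ∎

If instead $w_t>0$ for some $t\ge2$, then $y_t^-\ge\zeta(w_t)\ge\nu_k$ for some $k$. Lemma 7 provides a reset, so $\Delta_n(\underline u)=0$ for all large $n$. This proves the upper bounds in both parts of Theorem 2.

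### 3.4 Two solutions for one input

Along the exact clock, (9) gives
$$
S(n):=\sum_{t=1}^n\log a(\omega_t)=n-\sum_{j\ge1}\ell_j\lfloor n/p_j\rfloor\ge0.\tag{11}
$$
For the input $((\omega_t,0))_t$ and the initial state $(\omega_0,0)$, we have $\partial z_n/\partial z_0=e^{S(n)}\ge1$. Hence, $M_n\ge1$ for all $n$, which completes part 1 of Theorem 2.

For part 2, take $u_t=\omega_t$ and $w_t=1/\log|t|$ for $t\le-3$, so that $\zeta(w_t)=e^{-t^2}$. As long as $0\le y_t\le s(\omega_t)/2$, no clipping occurs, and the state equation becomes
$$
y_t=A_ty_{t-1}+e^{-t^2},\qquad A_t=e^{w_t}a(\omega_{t-1})\in(0,e^2].\tag{12}
$$
One solution of (12) is
$$
y_t^*=\sum_{j\le t}e^{-j^2}A_{j+1}\cdots A_t\le2e^{-t^2}.
$$
A second is $y_t^*+y_t^\circ$, where $y_t^\circ=(A_{t+1}\cdots A_{-3})^{-1}>0$. Since $a(\omega_{-j})=a(\omega_j)$, equation (11) gives
$$
\log(1/y_t^\circ)=\sum_{j=t+1}^{-3}w_j+S(|t|)-S(3)\ge\frac{|t|-3}{\log|t|}-3 .
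$$

We compare these solutions with the clipping level. If $k$ is the largest index with $p_k\mid t$, then $\log(1/s(\omega_t))\le1+4G_k$. We have $G_k\le2^{-k}p_k=o(p_k/\log p_k)$ by (9), and $p_k\le|t|$. Therefore, $\log(1/s(\omega_t))=o(|t|/\log|t|)$ as $t\to-\infty$.

It follows that $y_t^*+y_t^\circ\le s(\omega_t)/2$ for all $t$ up to some $t_0$. Both solutions of (12) thus give solutions $(\omega_t,a(\omega_t)y_t)_{t\le t_0}$ of the state equation in $[0,1]^2$. They are distinct because $a(\omega_t)>0$ for $t\neq0$. Shifting $t_0$ to time zero shows that the ESP fails. This proves Theorem 2. ∎

### 3.5 An analytic example

An analytic map cannot clip exactly. We use a long sequence of cubic folds instead, each of which halves the range of the state.

*Proof of Proposition 1.* Let $\mathcal X=[0,1/2]$, $\mathcal U=[0,2]\times[0,1]$, and
$$
f(y,(a,b))=ay(b-y)^2 .
$$
Then $0\le f\le\min\{ay,8/27\}$. We identify a finite word of inputs, read from left to right, with the map it induces on $\mathcal X$.

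Put $\lambda=1+1/\sqrt2$, $L_0=1$, and $L_{k+1}=\lceil2L_k^\lambda\rceil$. Define words $Z_j$ and $W_k=Z_0\cdots Z_{L_k-1}$ recursively. The word $Z_0$ is the letter $(2,1)$. For $L_k\le j<L_{k+1}$, let $n_j=\lceil(2j+1)/L_k\rceil$, and let $Z_j$ be the letter $(2^{2j+1-n_jL_k},2^{-j})$ followed by $n_j$ copies of $W_k$.

We claim that, for $y\in\mathcal X$ with $y\le2^{-j}$ and every prefix $P$ of $Z_j$,
$$
Z_j'(0)=2,\qquad Z_j(y)\le2^{-j-1},\qquad P(y)\le2y.\tag{13}
$$
This is clear for $j=0$. Suppose it holds for all $j<L_k$. A prefix of $W_k$ that ends within $Z_j$ is then bounded by $2\min\{2^jy,2^{-j}\}$. Hence, for all $y\in\mathcal X$ and all prefixes $P$ of $W_k$,
$$
W_k'(0)=2^{L_k},\qquad W_k(y)\le2^{-L_k},\qquad P(y)\le\min\{2^{L_k}y,\,2\sqrt y\}.\tag{14}
$$
For $L_k\le j<L_{k+1}$, it follows that $Z_j'(0)=2$ and that every non-empty prefix of $Z_j$ is bounded by $2y(1-2^jy)^2$. For $y\le2^{-j}$, this is at most $\min\{2y,\frac8{27}2^{-j}\}$. So (13) and (14) hold for all indices.

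The lengths satisfy $|W_{k+1}|\le4L_{k+1}^2|W_k|/L_k$. Therefore,
$$
|W_k|\le4^kL_k^2L_{k-1}\cdots L_1\le L_k^{2+\sqrt2+o(1)},\qquad|W_{k+1}|\le L_k^{3+2\sqrt2+o(1)}.
$$

Let $\underline{\mathcal U}$ consist of the bi-infinite sequences whose finite subwords are limits of subwords of $Z_0Z_1Z_2\cdots$. This set is compact and shift-invariant. For each $k$, the infinite word consists of copies of $W_k$, and consecutive copies are separated by at most one letter, which has $a\le1$. A subword of length $n>2|W_k|$ therefore ends with a complete copy of $W_k$, at most one such letter, and a prefix of $W_k$. By (14) and continuity,
$$
\Delta_n\le2^{1-L_k/2}\qquad(n>2|W_k|).
$$
Choosing $k$ with $2|W_k|<n\le2|W_{k+1}|$ gives $L_k\ge n^{3-2\sqrt2-o(1)}$, which is the asserted rate.

Finally, each $W_k$ occurs arbitrarily far out in the infinite word. By compactness, it occurs in an element of $\underline{\mathcal U}$. Thus, $M_{|W_k|}\ge2^{L_k}$, and the exponential SFP fails. ∎

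## 4 Conclusion

For $C^r$ systems, the arrow from state-uniform forgetting to echo states, which is absent from the diagram in [12], holds at the rates $\exp(-ne^{-c\sqrt{\log n}})$ with $c<\sqrt{8\log r}$ and fails for every $c>\sqrt{8\log r}$. The same constant decides when uniform forgetting must be exponential. It is the same in every dimension $d\ge2$.

We have not settled the endpoint $c=\sqrt{8\log r}$, nor treated rates that depend on the pair of initial states. For analytic systems with general compact input sets, we have only placed the critical stretched exponent in $[3-2\sqrt2,\,1/4]$. The lower end uses restricted inputs, so the gap for analytic systems with unrestricted inputs may be wider.
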